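\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example*}{Example}
\newtheorem*{inversion}{Inversion Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BLT}{\mathsf{BLT}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\View}{\mathsf{View}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\sens}{\mathsf{sens}}
\newcommand{\fold}{\mathrm{fold}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
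\newcommand{\hl}{\hat\lambda}
\newcommand{\one}{\bm{1}}
\newcommand{\T}{^{\top}}
\newcommand{\ii}{\mathrm{i}}

\title{Pan-Private BLT Mechanisms and the Sharp Asymptotic Cost of Well-Separated Intrusions in Continual Counting under zCDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Buffered Linear Toeplitz (BLT) mechanisms generate correlated noise for streaming differential privacy from a few buffers. In their usual implementation, one look at the buffers voids the privacy guarantee. We show that every BLT covered by the inversion theorem of McMahan and Pillutla has a second implementation, with the same number of buffers and exactly the same output distribution, that keeps an explicit privacy guarantee when an unannounced intruder reads its whole memory.

We also prove a matching lower bound for all streaming algorithms. Consider counting over $n$ steps under $\rho$-zCDP with $\rho$ fixed. Allow $k$ participations at least $\lfloor n/k\rfloor$ steps apart and $r\le k$ intrusions at least $w\le n/k$ steps apart, where $n/w=o(\ln^2 n)$. The optimal worst-case root mean squared error is then $(1+o(1))\sqrt{k+r}\,\ln n/(\pi\sqrt{2\rho})$, and a BLT attains it. In particular, with one participation and one intrusion, pan-privacy costs a factor $\sqrt2+o(1)$.
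\end{abstract}

\section{Introduction}
\label{sec:intro}

The Buffered Linear Toeplitz (BLT) matrix with scales $\bm\alpha\in\R^d$ and decays $\bm\lambda\in\R^d$~\cite{dvijotham} is the $n\times n$ lower-triangular Toeplitz matrix $\bm C=\BLT_n(\bm\alpha,\bm\lambda)$ whose first column $c_0,c_1,\ldots$ is generated by
\begin{equation}\label{eq:f}
 f(x)=\sum_{t\ge0}c_tx^t=1+\sum_{i=1}^d\frac{\alpha_ix}{1-\lambda_ix}\,.
\end{equation}
The BLT mechanism adds the rows of $\bm C^{-1}\bm Z$, for a Gaussian matrix $\bm Z$, to a stream of counts or gradients. It produces this noise from $d$ buffers. McMahan and Pillutla~\cite{inversion} showed, under natural conditions on the parameters, that $\bm C^{-1}$ is a BLT with negative scales.

Correlated noise brings a risk that independent noise does not. The buffers persist between steps and must be saved in any checkpoint from which a run is to be resumed. Someone who reads a buffer once can subtract it from the published outputs and obtain a noiseless linear function of the data. An algorithm that stays private when its memory is read is called \emph{pan-private}~\cite{panprivacy}. The first private counter had this property~\cite{dnpr}, but the usual implementation of the more accurate BLT mechanism does not. We ask how much accuracy it costs to have it back.

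We first show that the signs in the inversion theorem allow the same noise to be generated in another way, in which each buffer is driven by its own independent randomness. The output distribution and the number of buffers do not change. The effect of an intrusion on this implementation has a simple description: it places a mirror in the time axis, and each participation is charged for its mirror images.

We then show that this charge cannot be avoided. Fix a zero-concentrated differential privacy (zCDP) parameter $\rho$. Let a user participate $k$ times, at least $\lfloor n/k\rfloor$ steps apart. Let the memory be read $r$ times, at least $w\le n/k$ steps apart, with $n/w=o(\ln^2n)$. Then the least possible worst-case root mean squared error for continual counting is
\[
 (1+o(1))\,\sqrt{\frac{k+\min\{k,r\}}{2\rho}}\;\frac{\ln n}{\pi}\,,
\]
and a BLT attains it. In this regime, \emph{each of the first $k$ intrusions costs as much as one more participation}. The lower bound applies to all streaming algorithms, including biased and non-Gaussian ones with unlimited memory.

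Section~\ref{sec:bg} defines the model and Section~\ref{sec:results} states the theorems. Section~\ref{sec:outline} derives them from a few propositions, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:algo} describes the implementation.

\section{Background}
\label{sec:bg}

The input is a stream $\bm g_1,\ldots,\bm g_n\in\R^m$, which forms the rows of a matrix $\bm G$. The targets are the prefix sums, that is, the rows of $\bm A\bm G$, where $\bm A$ is the lower-triangular matrix of ones. In \emph{continual counting} the input is a binary stream $x\in\{0,1\}^n$.

A \emph{streaming algorithm} $\cM$ starts in a random state $S_0$ that does not depend on the input. At step $t$ it draws a new state and an output $(S_t,\bm y_t)$ from a distribution determined by $(t,S_{t-1},\bm g_t)$. States lie in an arbitrary standard Borel space. Everything retained between steps, including any random seed, is part of the state. We write $\cM(\bm G)$ for the law of the outputs. The error is
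\[
 \err(\cM):=\sup_{\bm G}\ \max_{t,j}\ \Big(\E\big(\bm y_t[j]-(\bm A\bm G)[t,j]\big)^2\Big)^{1/2}.
\]

\paragraph{Participations and Intrusions}
We use minimum-separation participation~\cite{banded,hassle}. A \emph{participation set} $\cP\subseteq[n]$ has at most $k$ elements, any two of which are at least $b$ apart. Two inputs are \emph{adjacent} if the rows of their difference vanish outside a participation set and have Euclidean norm at most $1$.

An \emph{intrusion set} $\cT\subseteq\{0,\ldots,n\}$ has at most $r$ elements, any two of which are at least $w$ apart. We assume $1\le w\le b\le n$. If $r\le1$, then $w$ imposes no constraint and we take $w=b$. The algorithm is not told about intrusions. As is standard~\cite{panprivacy,amin}, a step is atomic, so intrusions happen between steps. Let $\View_\cT(\bm G)$ be the joint law of all the outputs and the states $(S_\tau)_{\tau\in\cT}$. The algorithm is \emph{$\rho$-pan-private} if this view satisfies $\rho$-zCDP~\cite{bun}, that is, if
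\begin{equation}\label{eq:pan}
 D_q\big(\View_\cT(\bm G)\,\|\,\View_\cT(\bm G')\big)\le q\rho
\end{equation}
for all R\'enyi orders $q>1$, all intrusion sets $\cT$ and all adjacent $\bm G,\bm G'$. For $r=0$ this is ordinary zCDP. Letting $q\downarrow1$ shows that the Kullback--Leibler divergence $\KL$ is at most $\rho$.

In the \emph{adaptive} version, an adversary chooses each pair $(\bm g_t,\bm g'_t)$ and each intrusion on the basis of what it has seen, respecting the constraints above in every run. We then require~\eqref{eq:pan} for its views in the two experiments. Our BLT guarantees hold in the adaptive sense. Our lower bounds need only the non-adaptive definition.

\paragraph{BLT Mechanism}
At noise level $\sigma$, the BLT mechanism outputs
\begin{equation}\label{eq:mech}
 \bm A(\bm G+\sigma\bm C^{-1}\bm Z),
\end{equation}
where $\bm Z$ has independent standard normal entries. Its error is $\sigma\|\bm A\bm C^{-1}\|_{\mathsf{row}}$, where $\|\cdot\|_{\mathsf{row}}$ is the largest Euclidean norm of a row.

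Let $\hat{\bm z}_t$ be the noise added to $\bm g_t$. In the implementation of~\cite{hassle}, buffer $i$ holds $\sum_{s\le t}\lambda_i^{t-s}\hat{\bm z}_s$. The outputs reveal every $\bm g_s+\hat{\bm z}_s$, so an intruder learns $\sum_{s\le t}\lambda_i^{t-s}\bm g_s$ exactly. That implementation was designed for a trusted server, and it is not $\rho$-pan-private for any finite $\rho$ when $r\ge1$.

\paragraph{Parameter Restrictions}
Call a BLT \emph{admissible} if every $\alpha_i>0$, $\sum_i\alpha_i<1$, and the $\lambda_i\in(0,1)$ are distinct. Write $\hat f=1/f$. We use the following parts of \cite[Theorems 1 and 2]{inversion}.

\begin{inversion}
The inverse of an admissible BLT is $\BLT_n(\hat{\bm\alpha},\hat{\bm\lambda})$ for all $n$, where every $\hat\alpha_i<0$ and the $\hl_i\in(-1,1)$ are distinct. Moreover, any numbers
\begin{equation}\label{eq:interlace}
 1>\lambda_1>\hl_1>\lambda_2>\cdots>\lambda_d>\hl_d>0
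\end{equation}
are the decays of an admissible BLT and its inverse, and in that case $\hat f(x)=\prod_i(1-\lambda_ix)/(1-\hl_ix)$.
\end{inversion}

For an admissible BLT, define the autocorrelations $\gamma_j=\sum_{t\ge0}c_tc_{t+|j|}$ for $j\in\Z$. The sequence $(c_t)$ is positive and decreasing, so $\gamma_j$ is positive and decreases in $|j|$. Also $\sum_j\gamma_je^{\ii j\omega}=|f(e^{\ii\omega})|^2$, and in particular $\sum_j\gamma_j=f(1)^2$.

\paragraph{Notation Summary}
We write $[n]=\{1,\ldots,n\}$ and $\bar r=\min\{k,r\}$. The standard basis vectors are $\bm e_i$, the vector of ones is $\one$, and the nuclear norm is $\|\cdot\|_*$. Mutual information $\MI$ and entropy are measured in nats. Appendix~\ref{sec:notation} lists the remaining symbols.

\section{Main Results}
\label{sec:results}

Fix an admissible BLT. Set $\hl_0=1$ and
\begin{equation}\label{eq:beta}
 \beta_0=\frac1{f(1)},\qquad \beta_i=\frac{-\hat\alpha_i}{1-\hl_i}\quad(i\in[d]).
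\end{equation}
By the inversion theorem, all $\beta_i$ are positive. Therefore
\begin{equation}\label{eq:Pi}
 \bm\Pi=\sum_{0\le i<j\le d}\frac{\beta_i\beta_j}{1-\hl_i\hl_j}(\bm e_i-\bm e_j)(\bm e_i-\bm e_j)\T
 \qquad\text{and}\qquad
 v_i=\beta_i^2+(1-\hl_i^2)\,\bm\Pi[i,i]
\end{equation}
define a positive semidefinite matrix and positive numbers. Let $\bm\Lambda=\mathrm{diag}(\hl_0,\ldots,\hl_d)$ and $\bm V=\mathrm{diag}(v_0,\ldots,v_d)$. The \textbf{masked implementation} runs the following recursion independently in each of the $m$ coordinates:
\begin{equation}\label{eq:masked}
 \bm u_0\sim\cN(\bm 0,\sigma^2\bm\Pi),\qquad
 \bm u_t=\bm\Lambda\bm u_{t-1}+g_t\bm e_0+\sigma\bm V^{1/2}\bm\eta_t,\qquad
 y_t=\one\T\bm u_t .
\end{equation}
Here $\bm\eta_t\sim\cN(\bm0,\bm I_{d+1})$ is drawn at step $t$ and then discarded. The state $\bm u_t$ has $d+1$ registers: a noisy running sum and $d$ noise buffers.

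To describe its privacy, place a mirror at $\tau+\frac12$ for each $\tau\in\cT$. The mirrors cut $\Z$ into intervals, which we call \textbf{cells}. Repeatedly reflecting a cell $I$ in the mirrors that bound it tiles $\Z$ with copies of $I$. Let $\fold_I:\Z\to I$ send each integer to the point of which it is an image. For $s,t\in[n]$, define
\begin{equation}\label{eq:Gamma}
 \bm\Gamma_\cT[s,t]=\begin{cases}\sum_{j\,:\,\fold_I(j)=t}\gamma_{s-j}&\text{if $s$ and $t$ lie in the same cell $I$,}\\ 0&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}\label{thm:masked}
The masked implementation of an admissible BLT has the following properties, for all $n,m$ and $\sigma>0$.
\begin{enumerate}[(a)]
\item Its outputs have exactly the distribution of the BLT mechanism~\eqref{eq:mech}.
\item For every $\cT\subseteq\{0,\ldots,n\}$, every $q>1$, and any inputs with difference $\bm\Delta=\bm G-\bm G'$,
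\[
 D_q\big(\View_\cT(\bm G)\,\|\,\View_\cT(\bm G')\big)\le\frac{q}{2\sigma^2}\operatorname{tr}\big(\bm\Delta\T\bm\Gamma_\cT\bm\Delta\big).
\]
Equality holds if $0,n\in\cT$.
\item Let $\sens^2$ be the maximum of $\sum_{s,t\in\cP}\bm\Gamma_\cT[s,t]$ over participation sets $\cP$ and intrusion sets $\cT$. The implementation is adaptively $\rho$-pan-private whenever $\sigma^2\ge\sens^2/(2\rho)$. Moreover,
\begin{equation}\label{eq:sens}
 \sens^2\le(k+\bar r)\,\gamma_0+\frac{4k\,f(1)^2}{w}\,.
\end{equation}
\end{enumerate}
\end{theorem}

With no intrusion, $\bm\Gamma_\emptyset[s,t]=\gamma_{s-t}$ is the Gram matrix of the columns of the infinite BLT. With one intrusion at time $\tau$, the entry is $\gamma_{s-t}+\gamma_{s+t-2\tau-1}$ when $s$ and $t$ are on the same side of the mirror, and this is at most $2\gamma_{s-t}$. So one intrusion at most doubles the infinite-horizon zCDP parameter, for any $k$ and $b$. The increase comes mainly from participations close to the mirror.

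\begin{example*}
Take $d=1$ and $\alpha=\lambda$. The noise is then $z_t-\lambda z_{t-1}$, as in~\cite{cgd}. We have $\hl_1=0$ and $(v_0,v_1)=((1-\lambda)^2,\lambda)$. For $t\ge2$ the masked implementation instead adds
\[
 (1-\lambda)\,\bm\eta_t[0]+\sqrt\lambda\,\big(\bm\eta_t[1]-\bm\eta_{t-1}[1]\big),
\]
which has the same variance $1+\lambda^2$ and the same lag-one covariance $-\lambda$. For $k=r=1$ we get $\sens^2=\gamma_0+\gamma_1=(1+\lambda)\gamma_0$.
\end{example*}

Our second result says that a suitable BLT, implemented in this way, is asymptotically optimal among all algorithms.

\begin{theorem}\label{thm:opt}
Fix $\rho>0$. Let $k\ge1$, $r\ge0$ and $w$ depend on $n$, with $w\le b=\lfloor n/k\rfloor$ and $n/w=o(\ln^2n)$. As $n\to\infty$, the infimum of $\err(\cM)$ over all $\rho$-pan-private streaming algorithms for continual counting is
\[
 (1+o(1))\,\sqrt{\frac{k+\min\{k,r\}}{2\rho}}\;\frac{\ln n}{\pi}\,.
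\]
This error is attained by the masked implementation of an explicit admissible BLT of degree $O(\ln n\,\ln\ln n)$, for inputs of any dimension and against adaptive adversaries.
\end{theorem}

For $r\le1$ the hypothesis is simply $k=o(\ln^2n)$, and one intrusion multiplies the optimal error by $\sqrt{1+1/k}+o(1)$. For $r\ge2$ some spacing is necessary: if $k$ is fixed and $n/(w\ln^2n)\to\infty$, the error is no longer logarithmic (Remark~\ref{rem:spacing}).

The last result explains the factor $\sqrt2$ in the case $k=r=1$. Call an algorithm \emph{$(\rho_-,\rho_+)$-pan-private} if, for every $\tau$, inequality~\eqref{eq:pan} holds for $\cT=\{\tau\}$ with $\rho_-$ when the inputs differ at one step $t\le\tau$, and with $\rho_+$ when they differ at one step $t>\tau$.

\begin{theorem}\label{thm:two}
Fix $\rho_-,\rho_+\in(0,\infty]$, not both infinite. With no limit on memory, the infimum of $\err(\cM)$ over all $(\rho_-,\rho_+)$-pan-private algorithms for continual counting is
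\[
 (1+o(1))\,\sqrt{\frac1{2\rho_-}+\frac1{2\rho_+}}\;\frac{\ln n}{\pi}\,.
\]
\end{theorem}

Protecting only the data before the intrusion, or only the data after it, is therefore asymptotically free. When both must be protected, the two variances add.

\paragraph{Comparison to Previous Literature}
The tree counter of Dwork, Naor, Pitassi and Rothblum~\cite{dnpr} is pan-private against one intrusion; see also Chan, Shi and Song~\cite{css}. With Gaussian noise, the argument of~\cite{dnpr} gives error $(1+o(1))\log_2n/\sqrt{2\rho}$. The coefficient of $\ln n/\sqrt{2\rho}$ there is about $1.44$, and Theorem~\ref{thm:opt} shows that the optimal coefficient is $\sqrt2/\pi\approx0.45$. We know of no earlier determination of this constant, nor of an earlier proof that it exceeds the constant without intrusions. Amin, Joseph and Mao~\cite{amin} showed that pure pan-privacy against two unrestricted intrusions is equivalent to sequentially interactive local privacy. This is the reason for spacing the intrusions.

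Without intrusions, the best factorization of $\bm A$ has loss $\ln n/\pi+O(1)$~\cite{mathias,fhu}, and the additive constant is now known~\cite{hkuu}. BLTs achieve the leading term with polylogarithmic memory~\cite{dvijotham}. For $k$ participations, the optimal order among factorizations is studied in~\cite{bisr}. Lower bounds for general mechanisms, up to constant factors, are given in~\cite{huu} for mean squared error and in~\cite{bdl,hl} for $\ell_\infty$ error. Nikolov and Tang~\cite{nt} study the optimality of Gaussian noise among unbiased mechanisms. Bounds that lose a constant factor cannot detect the cost of an intrusion, so we prove a sharp bound directly.

Several of our tools are classical. Different state-space realizations of one Gaussian process are the subject of stochastic realization theory~\cite{lp}, and identity~\eqref{eq:stein} below is an instance of its positive-real equations. Building $1/f$ noise from independent relaxation processes goes back at least to van der Ziel~\cite{ziel}. The relation between reflections and cosine bases is standard~\cite{strang}. Lemma~\ref{lem:cut} plays the role of the cut-and-paste lemma of information complexity~\cite{bjks}, and our use of the nuclear norm follows~\cite{mathias,huu}. The adaptivity argument is the usual one for R\'enyi filters~\cite{fz}; see~\cite{denisov} for matrix mechanisms without intrusions.

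\section{Technical Tools and Proof Outline}
\label{sec:outline}

\paragraph{From the Inverse BLT to a Mask}
The state of~\eqref{eq:masked} is the state of an ordinary BLT generator plus a mask. The mask sums to zero, so it never appears in the output.

\begin{proposition}\label{prop:mask}
Consider~\eqref{eq:masked} for an admissible BLT, with $m=\sigma=1$.
\begin{enumerate}[(a)]
\item There are independent standard normal variables $z_1,z_2,\ldots$ and vectors $\bm\mu_t\sim\cN(\bm0,\bm\Pi)$, with $z_t$ and $\bm\mu_t$ determined by $\bm u_0,\bm\eta_1,\ldots,\bm\eta_t$, such that
\[
 \bm u_t=\Big(\sum_{s\le t}g_s\Big)\bm e_0+\sum_{s\le t}\bm\Lambda^{t-s}\bm\beta\,z_s+\bm\mu_t
 \qquad\text{and}\qquad \bm y=\bm A(\bm g+\bm C^{-1}\bm z).
\]
\item For $\omega\in[0,\pi]$ and $\xi=|1-e^{\ii\omega}|=2\sin(\omega/2)$,
\begin{equation}\label{eq:Psi}
 |\hat f(e^{\ii\omega})|^2=\Psi(\omega):=v_0+\sum_{i=1}^d\frac{v_i\,\xi^2}{(1-\hl_i)^2+\hl_i\xi^2}\,.
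\end{equation}
\item $\|\bm A\bm C^{-1}\|_{\mathsf{row}}\le\sqrt{nv_0}+\big(\sum_{i=1}^dv_i/(1-\hl_i^2)\big)^{1/2}$.
\end{enumerate}
\end{proposition}

\paragraph{Cutting at an Intrusion}
Both the upper and the lower bounds use the fact that an exposed state separates the past from the future. Write $x_I$ for the restriction of an input $x$ to a cell $I$.

\begin{lemma}\label{lem:cut}
Fix any streaming algorithm, a set $\cT$ and an input $x$. There are functions $\varphi_I$ with values in $[0,\infty]$, one for each cell, such that $\varphi_I(x_I)=0$ and
\[
 \KL\big(\View_\cT(x)\,\|\,\View_\cT(x')\big)=\sum_I\varphi_I(x'_I)\qquad\text{for every input }x'.
\]
\end{lemma}
\begin{proof}
Split the view into pieces. The piece of a cell consists of its outputs and the state exposed at its right end, if there is one. The law of the first piece depends only on the inputs in the first cell. Given the earlier pieces, the law of a later piece depends only on the inputs in its cell and on the state $S$ exposed just before that cell. Now apply the chain rule. The term $\varphi_I(x'_I)$ is the divergence between the laws of the piece under $x_I$ and under $x'_I$, averaged (except for the first cell) over the law of $S$ under $x$.
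\end{proof}

For the masked implementation, the term of a bounded cell can be computed exactly.

\begin{proposition}\label{prop:cell}
Run~\eqref{eq:masked} for $\ell$ steps with $m=\sigma=1$, from any fixed state. For two inputs with difference $\bm\Delta\in\R^\ell$, the KL divergence between the laws of $(y_1,\ldots,y_\ell,\bm u_\ell)$ is $\frac12\bm\Delta\T\bm\Gamma_{\{0,\ell\}}\bm\Delta$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:masked}]
For (a) and (b) we may assume $m=\sigma=1$, by scaling and by independence of the coordinates. Part (a) is Proposition~\ref{prop:mask}(a).

For (b), the two views are Gaussian with a common covariance, so $D_q=q\,\KL$. If $0,n\in\cT$, then bounded cells cover $[n]$, and Lemma~\ref{lem:cut} and Proposition~\ref{prop:cell} give equality.

For general $\cT$, consider a longer run that starts at time $-\ell$ from $\cN(\bm0,\bm\Pi)$ and ends at time $n+\ell$. Its inputs are zero outside $[n]$, and its state is exposed at the times $\cT_\ell=\cT\cup\{-\ell,n+\ell\}$. By Proposition~\ref{prop:mask}(a), its state at time $0$ is $\bar{\bm u}+\bm\mu$. Here $\bm\mu\sim\cN(\bm0,\bm\Pi)$ is independent of the later noise, and $\bar{\bm u}$ is a linear function of the $z_s$ with $s\le0$. Since $\bm A\bm C^{-1}$ is invertible, $\bar{\bm u}$ is a function of the outputs up to time $0$.

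Subtract $\bm\Lambda^t\bar{\bm u}$ from the state at each time $t\ge0$, and $\one\T\bm\Lambda^t\bar{\bm u}$ from the output. The result is a run of~\eqref{eq:masked} started from $\bm\mu$. Thus $\View_\cT$ is a post-processing of the longer view, and its KL divergence is at most $\frac12\bm\Delta\T\bm\Gamma_{\cT_\ell}\bm\Delta$. As $\ell\to\infty$, the images created by the two new mirrors recede to infinity. Since $(\gamma_j)$ is summable, $\bm\Gamma_{\cT_\ell}\to\bm\Gamma_\cT$ on $[n]\times[n]$. This proves (b).

The entries of $\bm\Gamma_\cT$ are non-negative, so $\operatorname{tr}(\bm\Delta\T\bm\Gamma_\cT\bm\Delta)\le\sens^2$ for adjacent inputs. This gives the non-adaptive guarantee in (c). Step~3 of Section~\ref{sec:proofs} proves~\eqref{eq:sens} and the adaptive guarantee.
\end{proof}

\paragraph{Choosing the BLT}
Formula~\eqref{eq:Psi} can be read backwards. Up to a common factor, any positive variances $v_i$ come from a BLT. We choose them so that $\Psi(\omega)\approx\xi$ for $\omega\gg1/w$, as for the square-root factorization.

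\begin{proposition}\label{prop:explicit}
Let $0<h\le1/4$. There is an admissible BLT of degree $d=\lceil h^{-1}\ln(w/h)\rceil$ whose masked implementation, with $\sigma^2=\sens^2/(2\rho)$, has error at most
\[
 \sqrt{\frac{k+\bar r}{2\rho\,(1-3h)}}\;\bigg(\sqrt{\frac{\ln w}{\pi}}+3\Big(\frac nw\Big)^{1/4}\bigg)^2 .
\]
\end{proposition}

\paragraph{From Divergence to Error}
Deleting a few consecutive ones from a binary stream shifts the prefix sums by a step function. The next proposition shows that an accurate counter cannot hide such steps, and that their cost is quadratic in their heights. It concerns only the outputs.

\begin{proposition}\label{prop:lower}
Fix an integer $\bar a\ge1$ and a real $K>0$. Let $k\le\ln^2n$ and $b=\lfloor n/k\rfloor$. Let $\bm a$ be a random vector in $\{0,\ldots,\bar a\}^k$ with $\E\|\bm a\|^2\ge k$. Suppose that a counter $\cM$ has the following property. Whenever $\bar a\le t_1<\cdots<t_k\le n$ have gaps at least $b+\bar a$, and $x\in\{0,1\}^n$ equals $1$ on every interval $(t_j-\bar a,t_j]$, we have
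\[
 \E_{\bm a}\,\KL\big(\cM(x)\,\|\,\cM(x^{\bm a})\big)\le K,
\]
where $x^{\bm a}$ is $x$ with the intervals $(t_j-a_j,t_j]$ set to zero. Then, as $n\to\infty$,
\[
 \err(\cM)^2\ge(1-o(1))\,\frac{\E\|\bm a\|^2}{2K}\cdot\frac{\ln^2n}{\pi^2}\,,
\]
where the $o(1)$ term depends only on $n,\bar a$ and $K$.
\end{proposition}

Ordinary privacy supplies the hypothesis with steps of height $1$. An intrusion lets us exchange such a step for one whose height is $0$ or $2$ with equal probability. This doubles its mean square.

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
The upper bound follows from Theorem~\ref{thm:masked}(c) and Proposition~\ref{prop:explicit} with $h=1/\ln\ln n$, because $(n/w)^{1/4}=o(\sqrt{\ln n})$.

For the lower bound, note that $k\le n/w=o(\ln^2n)$. Take $\bar a=2$. Let $a_1,\ldots,a_{\bar r}$ be independent and uniform on $\{0,2\}$, and let $a_j=1$ for $j>\bar r$. Then $\E\|\bm a\|^2=k+\bar r$.

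Let $x$ and $t_1,\ldots,t_k$ be as in Proposition~\ref{prop:lower}. The set $\cT=\{t_j-1:j\le\bar r\}$ is an intrusion set. Define a random stream $x'$ by changing $x$ as follows. For each $j\le\bar r$, set exactly one of the positions $t_j-1,t_j$ to zero, choosing uniformly and independently. For each $j>\bar r$, set position $t_j$ to zero. Every outcome of $x'$ is adjacent to $x$.

For $j\le\bar r$, a mirror separates $t_j-1$ from $t_j$, so a cell contains at most one position of each such pair. In both $x'$ and $x^{\bm a}$, the paired positions within one cell are therefore set to zero independently with probability $1/2$. Hence $x'_I$ and $x^{\bm a}_I$ have the same law for each cell $I$. Data processing and Lemma~\ref{lem:cut} give
\[
 \E\,\KL\big(\cM(x)\|\cM(x^{\bm a})\big)\le\sum_I\E\,\varphi_I(x^{\bm a}_I)=\sum_I\E\,\varphi_I(x'_I)=\E\,\KL\big(\View_\cT(x)\|\View_\cT(x')\big)\le\rho .
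\]
Proposition~\ref{prop:lower} with $K=\rho$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
For the lower bound, fix non-negative integers $a_-,a_+$, not both zero, with $a_\pm=0$ if $\rho_\pm=\infty$ (and read $0\cdot\infty$ as $0$). We apply Proposition~\ref{prop:lower} with $k=1$ and $a_1=\bar a=a_-+a_+$. Place the intrusion at $\tau=t_1-a_+$. By Lemma~\ref{lem:cut}, the divergence between the views of $x$ and $x^{\bm a}$ is the sum of two divergences. One comes from deleting only the $a_-$ ones up to time $\tau$, and the other from deleting only the $a_+$ ones after it. A $\rho$-zCDP map is $a^2\rho$-zCDP for inputs that differ in $a$ entries~\cite{bun}, so we may take $K=a_-^2\rho_-+a_+^2\rho_+$. The supremum of $(a_-+a_+)^2/K$ is $1/\rho_-+1/\rho_+$, and it is approached as $a_-/a_+\to\rho_+/\rho_-$.

For the upper bound, let $\bm C=\bm A^{1/2}$ be the lower-triangular square root. Its largest row norm and its largest column norm both equal a number $\theta$ with $\theta^2=\ln n/\pi+O(1)$~\cite{fhu}. Put $\sigma_\pm^2=\theta^2/(2\rho_\pm)$, and let $\bm z^\pm\sim\cN(\bm0,\sigma_\pm^2\bm I_n)$ be independent. The algorithm outputs $\bm A(x+\bm C^{-1}\bm z^-+\bm C^{-1}\bm z^+)$, which has the claimed error. It samples $\bm C^{-1}\bm z^-$ in advance and erases each entry after use. It samples each entry of $\bm z^+$ when first needed and keeps it. Its state at time $\tau$ thus consists of $y_\tau$, the entries of $\bm C^{-1}\bm z^-$ after $\tau$, and the entries of $\bm z^+$ up to $\tau$.

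If two inputs agree after $\tau$, the view is a fixed function of $\bm Cx+\bm z^-$ and the independent vector $\bm z^+$. If they agree up to $\tau$, it is a fixed function of $\bm Cx+\bm z^+$ and $\bm z^-$, because $\bm C$ is lower triangular. In each case the guarantee is that of the Gaussian mechanism.
\end{proof}

\section{Full Proof Details}
\label{sec:proofs}

Steps 1--4 complete the upper bounds. Steps 5 and 6 prove Proposition~\ref{prop:lower} and can be read independently.

\paragraph{Step 1: The Mask}

\begin{proof}[Proof of Proposition~\ref{prop:mask}]
Start from $\hat f(x)=1+\sum_i\hat\alpha_ix/(1-\hl_ix)$ and use
\[
 \frac{x}{(1-x)(1-\lambda x)}=\frac1{1-\lambda}\Big(\frac1{1-x}-\frac1{1-\lambda x}\Big).
\]
Since $\beta_0=\hat f(1)$, this gives
\begin{equation}\label{eq:pf}
 \frac{\hat f(x)}{1-x}=\sum_{i=0}^d\frac{\beta_i}{1-\hl_ix}\,.
\end{equation}
So $(\bm A\bm C^{-1})[t,s]=\one\T\bm\Lambda^{t-s}\bm\beta$ for $s\le t$. We also have
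\begin{equation}\label{eq:stein}
 \one\T\bm\beta=1,\qquad \bm\Pi\one=\bm0,\qquad \bm\Lambda\bm\Pi\bm\Lambda+\bm V=\bm\Pi+\bm\beta\bm\beta\T .
\end{equation}
The first identity is~\eqref{eq:pf} at $x=0$, and the second is clear from~\eqref{eq:Pi}. Off the diagonal, the third says that $(1-\hl_i\hl_j)\bm\Pi[i,j]=-\beta_i\beta_j$. On the diagonal, it is the definition of $v_i$.

(a) Set $\bm\mu_0=\bm u_0$. Suppose that $\bm\mu_{t-1}\sim\cN(\bm0,\bm\Pi)$ is independent of $z_1,\ldots,z_{t-1}$. The vector $\bm\mu'=\bm\Lambda\bm\mu_{t-1}+\bm V^{1/2}\bm\eta_t$ is then independent of them too, and has covariance $\bm\Pi+\bm\beta\bm\beta\T$. Define $z_t=\one\T\bm\mu'$ and $\bm\mu_t=\bm\mu'-\bm\beta z_t$. By~\eqref{eq:stein}, $z_t$ has variance $1$ and $\mathrm{Cov}(\bm\mu',z_t)=\bm\beta$. Hence $\bm\mu_t$ is independent of $z_1,\ldots,z_t$ and has covariance $\bm\Pi$. The formula for $\bm u_t$ follows by induction. The formula for $\bm y$ follows because $\one\T\bm\mu_t=0$.

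(b) For $\omega\ne0$, let $\bm p=(\bm I-e^{\ii\omega}\bm\Lambda)^{-1}\one$. Then $e^{\ii\omega}\bm\Lambda\bm p=\bm p-\one$, and so $\bm p^*\bm\Lambda\bm\Pi\bm\Lambda\bm p=\bm p^*\bm\Pi\bm p$. By~\eqref{eq:stein} and~\eqref{eq:pf},
\[
 \sum_{i=0}^d\frac{v_i}{|1-\hl_ie^{\ii\omega}|^2}=\bm p^*\bm V\bm p=|\bm\beta\T\bm p|^2=\frac{|\hat f(e^{\ii\omega})|^2}{\xi^2}\,.
\]
Now use $|1-\lambda e^{\ii\omega}|^2=(1-\lambda)^2+\lambda\xi^2$. The case $\omega=0$ follows by continuity.

(c) The longest row has entries $\beta_0+\sum_{i\ge1}\beta_i\hl_i^{\,t}$ for $0\le t<n$. The constant part has norm $\sqrt{nv_0}$. The rest has squared norm at most
\[
 \sum_{i,j\ge1}\frac{\beta_i\beta_j}{1-\hl_i\hl_j}\le\sum_{i\ge1}\Big(\frac{\beta_i^2}{1-\hl_i^2}+\bm\Pi[i,i]\Big)=\sum_{i\ge1}\frac{v_i}{1-\hl_i^2}\,.\qedhere
\]
\end{proof}

\paragraph{Step 2: Between Two Intrusions}

\begin{proof}[Proof of Proposition~\ref{prop:cell}]
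The observation is an affine function of the inputs and of the standard Gaussian vector $(\bm\eta_1,\ldots,\bm\eta_\ell)$. Twice the KL divergence is therefore the least squared norm of a shift of this vector that has the same effect on the observation as adding $\bm\Delta$ to the input.

Shifts of the noise correspond bijectively to displacements $p_i(1),\ldots,p_i(\ell)$ of the registers $i=0,\ldots,d$, with $p_i(0)=0$. The squared norm of the shift is
\begin{equation}\label{eq:energy}
 \sum_{i=0}^d\frac1{v_i}\sum_{t=1}^\ell\big(p_i(t)-\hl_ip_i(t-1)\big)^2 .
\end{equation}
Let $\bm\delta_i\in\R^\ell$ be the vector of increments of $p_i$. The input moves only register $0$, so the constraints are
\[
 \sum_{i=0}^d\bm\delta_i=\bm\Delta\qquad\text{and}\qquad p_i(\ell)=0\ \text{ for }i\ge1 .
\]
For $i=0$ the inner sum in~\eqref{eq:energy} is $\|\bm\delta_0\|^2$. For $i\ge1$ the path vanishes at both ends, and expanding the square shows that the inner sum is $\hl_i\|\bm\delta_i\|^2+(1-\hl_i)^2\sum_tp_i(t)^2$.

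We use the orthonormal cosine basis $\psi_j(t)\propto\cos(\omega_j(t-\frac12))$ of $\R^\ell$, where $\omega_j=\pi j/\ell$ and $0\le j<\ell$. For $j\ge1$ the partial sums of $\psi_j$ are $\sqrt{2/\ell}\,\sin(\omega_jt)/\xi_j$, where $\xi_j=2\sin(\omega_j/2)$. These vectors of partial sums are orthogonal, have norms $1/\xi_j$, and vanish at $t=\ell$. Put $\delta_{ij}=\langle\bm\delta_i,\psi_j\rangle$. The constraints become $\sum_i\delta_{ij}=\langle\bm\Delta,\psi_j\rangle$ for all $j$, and $\delta_{i0}=0$ for $i\ge1$. The objective becomes
\[
 \sum_{j\ge0}\frac{\delta_{0j}^2}{v_0}+\sum_{j\ge1}\sum_{i\ge1}\frac{(1-\hl_i)^2+\hl_i\xi_j^2}{v_i\,\xi_j^2}\;\delta_{ij}^2 .
\]
The problem separates over $j$. By Cauchy--Schwarz and~\eqref{eq:Psi}, its minimum is
\[
 \sum_j\frac{\langle\bm\Delta,\psi_j\rangle^2}{\Psi(\omega_j)}=\sum_j|f(e^{\ii\omega_j})|^2\,\langle\bm\Delta,\psi_j\rangle^2 .
\]
Finally, the formula for $\psi_j$ defines a function on $\Z$ that is invariant under reflection in $\frac12$ and in $\ell+\frac12$. Hence
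\[
 (\bm\Gamma_{\{0,\ell\}}\psi_j)(s)=\sum_{t\in\Z}\gamma_{s-t}\,\psi_j(t)=|f(e^{\ii\omega_j})|^2\,\psi_j(s),
\]
and the minimum equals $\bm\Delta\T\bm\Gamma_{\{0,\ell\}}\bm\Delta$.
\end{proof}

\paragraph{Step 3: Counting Images, and Adaptivity}

\begin{proof}[Proof of~\eqref{eq:sens}]
Fix $\cP$ and $\cT$, and fix $s\in\cP$ in a cell $I$. Let $\cP_I=\fold_I^{-1}(\cP\cap I)$, so that $\sum_{t\in\cP}\bm\Gamma_\cT[s,t]=\sum_{j\in\cP_I}\gamma_{s-j}$. A run of $w$ consecutive integers meets at most two copies of $I$, because $|I|\ge w$. It contains at most one point of $\cP_I$ from each copy, because $b\ge w$.

First consider $j\in\cP_I$ with $|j-s|<w/2$. These points lie in one such run, so there is at most one besides $s$ itself. If there is one, it lies outside $I$, and $s$ is at distance less than $w/2$ from a mirror. Each mirror is that close to at most one element of $\cP$. Summed over $s\in\cP$, these terms contribute at most $(k+\bar r)\gamma_0$.

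Now let $|j-s|\ge w/2$. By monotonicity, $\gamma_{s-j}$ is at most the average of $\gamma_{s-j'}$ over the $\lceil w/2\rceil$ consecutive integers $j'$ that start at $j$ and run towards $s$. Each $j'$ is used by at most two points $j\in\cP_I$. For each $s$, these terms therefore contribute at most $(4/w)\sum_{j'}\gamma_{j'}=4f(1)^2/w$.
\end{proof}

\begin{proof}[Proof of the adaptive guarantee in Theorem~\ref{thm:masked}(c)]
Since $e^{(q-1)D_q}$ is jointly convex, we may assume that the adversary is deterministic. List its view as scalars in the order of release. Omit register $0$ of each exposed state, which is determined by the other registers and the output (with $y_0=0$). For fixed inputs and intrusions, this list is a non-degenerate Gaussian vector whose covariance does not depend on the inputs.

In the adaptive experiment, each scalar is a linear function of the inputs so far plus a linear functional of the algorithm's Gaussian noise. The earlier scalars determine those inputs and the choice of that functional. By induction, the conditional law of each scalar is the same normal law as in the non-adaptive experiment with the realized inputs and intrusions.

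Let $\epsilon_j$ be the difference between the conditional means of the $j$th scalar in the two experiments, divided by its conditional standard deviation. It is determined by the earlier scalars. In every run, $\sum_j\epsilon_j^2$ is twice the non-adaptive KL divergence for the realized $\bm\Delta$ and $\cT$, so it is at most $2\rho$. The likelihood ratio is $\mathcal L=\exp\sum_j(\epsilon_jN_j-\epsilon_j^2/2)$, where the $N_j$ are conditionally standard normal in the second experiment. In that experiment,
\[
 \E\,\mathcal L^q\le e^{q(q-1)\rho}\;\E\exp\sum_j\big(q\epsilon_jN_j-q^2\epsilon_j^2/2\big)=e^{q(q-1)\rho}.
\]
This says that $D_q\le q\rho$.
\end{proof}

\paragraph{Step 4: An Explicit BLT}
The map $\phi(\lambda)=(1-\lambda)^2/\lambda$ is a decreasing bijection from $(0,1)$ to $(0,\infty)$.

\begin{lemma}\label{lem:converse}
Let $1>\hl_1>\cdots>\hl_d>0$ and $v_0,\ldots,v_d>0$. There is an admissible BLT whose inverse has decays $\hl_i$ and whose variances in~\eqref{eq:Pi} are proportional to $(v_0,\ldots,v_d)$.
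\end{lemma}
\begin{proof}
Put $\phi_i=\phi(\hl_i)$ and $\phi_0=0$. As a function of $y=\xi^2$, the right side of~\eqref{eq:Psi} is
\[
 v_0+\sum_{i=1}^d\frac{v_i}{\hl_i}\cdot\frac{y}{y+\phi_i}\,.
\]
It is positive at $y=0$. At each pole it tends to $-\infty$ from the right and to $+\infty$ from the left. It therefore has a zero in each interval $(-\phi_i,-\phi_{i-1})$, and these are all of its $d$ zeros. Write them as $-\phi(\lambda_i)$. Then~\eqref{eq:interlace} holds, and the inversion theorem supplies an admissible BLT. Since $|1-\lambda e^{\ii\omega}|^2=\lambda(y+\phi(\lambda))$, the function $|\hat f(e^{\ii\omega})|^2$ of this BLT has the same zeros and poles in $y$. It is thus a positive multiple of the displayed function. The claim follows from Proposition~\ref{prop:mask}(b) and the linear independence of the functions $1$ and $y/(y+\phi_i)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
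Let $x_i=e^{(i-1)h}/w$, so that $x_1=1/w$ and $x_{d+1}\ge1/h$. Apply Lemma~\ref{lem:converse} with
\begin{equation}\label{eq:params}
 \phi(\hl_i)=x_i^2,\qquad v_i=\frac{2h}\pi\,x_i\hl_i\quad(i\in[d]),\qquad v_0=\frac1{\sqrt{nw}}\,.
\end{equation}
By~\eqref{eq:sens} and Proposition~\ref{prop:mask}(b,c),
\begin{equation}\label{eq:product}
 \sqrt{2\rho}\;\err\le\bigg(\frac{k+\bar r}\pi\int_0^\pi\frac{d\omega}{\Psi(\omega)}+\frac{4k}{wv_0}\bigg)^{1/2}\bigg(\sqrt{nv_0}+\Big(\sum_{i=1}^d\frac{v_i}{1-\hl_i^2}\Big)^{1/2}\bigg).
\end{equation}
The right side does not change when all $v_i$ are scaled by a common factor, so we may evaluate it at~\eqref{eq:params}. Put $\chi=\sqrt{n/w}\ge1$. Then $nv_0=1/(wv_0)=\chi$.

For the second factor, $\phi(\hl_i)=x_i^2$ implies $1-\hl_i^2=\hl_ix_i\sqrt{x_i^2+4}$. Comparing with an integral in $\ln x$ gives
\[
 \sum_{i=1}^d\frac{v_i}{1-\hl_i^2}=\frac2\pi\sum_{i=1}^d\frac h{\sqrt{x_i^2+4}}\le\frac h\pi+\frac2\pi\int_{1/w}^\infty\frac{dx}{x\sqrt{x^2+4}}=\frac{h+\operatorname{arsinh}(2w)}\pi\le\frac{\ln w}\pi+1 .
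\]
So the second factor is at most $\sqrt{\ln w/\pi}+2\sqrt\chi$.

For the first factor, use $hx_i\ge(1-h)(x_{i+1}-x_i)$ to get
\[
 \Psi(\omega)-v_0=\frac2\pi\sum_{i=1}^d\frac{hx_i\,\xi^2}{x_i^2+\xi^2}
 \ge\frac{2(1-h)}\pi\int_{1/w}^{1/h}\frac{\xi^2\,dx}{x^2+\xi^2}
 =\frac{2(1-h)\xi}\pi\big(\arctan(w\xi)-\arctan(h\xi)\big).
\]
Since $\xi\le2$, we have $\arctan(h\xi)\le h\xi\le2h\arctan(w\xi)$. Also $\frac2\pi\arctan y\ge y/(y+2)$ for all $y\ge0$. Hence $\Psi(\omega)\ge v_0+(1-3h)\,w\xi^2/(w\xi+2)$. Keep the first term for $\omega\le1/w$ and the second for $\omega>1/w$. This yields
\[
 \int_0^\pi\frac{d\omega}{\Psi(\omega)}\le\chi+\frac1{1-3h}\int_{1/w}^\pi\Big(\frac1\xi+\frac2{w\xi^2}\Big)d\omega\le\chi+\frac{\ln(4w)+2}{1-3h}\,.
\]
The square of the first factor in~\eqref{eq:product} is therefore at most $\frac{k+\bar r}{1-3h}\big(\frac{\ln w}\pi+6\chi\big)$, and the proposition follows.
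\end{proof}

\paragraph{Step 5: Locating a Step in Arbitrary Noise}
For an integer $M\ge2$, let
\[
 \kappa_M=\frac1{2M}\sum_{j=1}^{M-1}\Big|\cot\frac{\pi j}M\Big|=\frac{\ln M}\pi+O(1).
\]
The next lemma assumes only a second-moment bound on the noise.

\begin{lemma}\label{lem:step}
Let $N=M^J$. Let $\bm W\in\R^N$ be a random vector with $\E\|\bm W\|^2\le N\nu$, and let $T$ be uniform on $[N]$ and independent of $\bm W$. For $a\ge0$, set $\bm Y[i]=\bm W[i]+a\,1\{i\ge T\}$. Then for every $\zeta>a$,
\[
 \MI(T;\bm Y)\ge\frac{a^2\kappa_M^2J^2}{2(\nu+2J\zeta^2)}-C_MJ\,\frac{a^3}{\zeta^3}\,,
\]
where $C_M$ depends only on $M$.
\end{lemma}
\begin{proof}
Subtracting the mean of $\bm W$ does not change the information and does not increase $\E\|\bm W\|^2$, so assume $\E\bm W=\bm0$. Divide $[N]$ recursively into $M$ equal intervals, to depth $J$. Fix an interval $Q$ of depth less than $J$, and condition on $T\in Q$. Let $D\in[M]$ be the index of the child of $Q$ that contains $T$, and let $\MI_Q$ be the information between $D$ and $\bm Y$ under this conditioning. By the chain rule,
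\begin{equation}\label{eq:chain}
 \MI(T;\bm Y)=\sum_{j=0}^{J-1}M^{-j}\sum_{Q\text{ of depth }j}\MI_Q .
\end{equation}
Let $\bm\Phi_Q:\R^N\to\R^M$ list the averages of a vector over the children of $Q$, each minus its average over $Q$. Put $\nu_Q=\E\|\bm\Phi_Q\bm W\|^2/M$. Differences of averages at different depths are orthogonal, so
\begin{equation}\label{eq:budget}
 \sum_{j=0}^{J-1}M^{-j}\sum_{Q\text{ of depth }j}\nu_Q\le\nu .
\end{equation}

\emph{Smoothing.} We have $\bm\Phi_Q\bm Y=\bm\Phi_Q\bm W+a\bm\theta$, where $\bm\theta$ is a function of $T$. It is obtained by centering a vector in $[0,1]^M$, so $\|\bm\theta\|\le\sqrt M/2$. Take an independent $\bm\eta\sim\cN(\bm0,\bm I_M)$ and define
\[
 \bm X'=a\bm\theta+\zeta\bm\eta,\qquad \bm X=\bm\Phi_Q\bm W+\bm X',\qquad \bm F=\E[M\bm e_D-\one\mid\bm X].
\]
The posterior probability that $D=i$ is $(1+\bm F[i])/M$, and the entries of $\bm F$ sum to zero. For $y\ge-1$ we have $(1+y)\ln(1+y)\ge y+y^2/2-y^3/6$, since the left side has a positive fourth derivative. By data processing,
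\begin{equation}\label{eq:taylor}
 \MI_Q\ge\MI(D;\bm X)=\frac1M\sum_i\E\big[(1+\bm F[i])\ln(1+\bm F[i])\big]\ge\frac{\E\|\bm F\|^2}{2M}-\frac16\max_i\E|\bm F[i]|^3 .
\end{equation}

\emph{The cubic term.} Let $\bm F'=\E[M\bm e_D-\one\mid\bm X']$ and $\Theta=M+2\sqrt M\|\bm\eta\|$. Any two possible values of $\bm\theta$ are within $\sqrt M$ of each other, and $a<\zeta$. Their Gaussian log-likelihoods at the observed $\bm X'$ therefore differ by at most $a\Theta/\zeta$. By Bayes' rule and convexity, $|\bm F'[i]|\le e^{a\Theta/\zeta}-1\le(a/\zeta)e^\Theta$. Since $\bm W$ is independent of $(T,\bm\eta)$, we have $\bm F=\E[\bm F'\mid\bm X]$. By Jensen's inequality, the term subtracted in~\eqref{eq:taylor} is at most $C_Ma^3/\zeta^3$, where $C_M=\frac16\E e^{3\Theta}<\infty$.

\emph{The quadratic term.} Let $\bm P=\bm I-\one\one\T/M$, and let $\bm A_M$ be the $M\times M$ prefix-sum matrix. Let $\bar\theta$ be the expected fraction of the child containing $T$ that lies at or after $T$. This fraction is independent of $D$. So $\E[\bm\theta\mid D=i]$ is the $i$th column of $\bm H=\bm P(\bm A_M-(1-\bar\theta)\bm I)$, and
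\[
 \E[\bm X\bm F\T]=\E[\bm X(M\bm e_D-\one)\T]=a\bm H\bm P .
\]
The matrix $\bm H\bm P$ annihilates $\one$. For $\omega=2\pi j/M$ with $0<j<M$, summing a geometric series shows that $(e^{\ii\omega t})_{t\in[M]}$ is an eigenvector with eigenvalue
\[
 \frac1{1-e^{-\ii\omega}}-(1-\bar\theta)=\bar\theta-\frac12-\frac\ii2\cot\frac\omega2\,.
\]
These eigenvectors and $\one$ form an orthogonal basis, so $\|\bm H\bm P\|_*\ge M\kappa_M$. On the other hand,
\[
 \|\E[\bm X\bm F\T]\|_*^2\le\E\|\bm X\|^2\cdot\E\|\bm F\|^2\le M(\nu_Q+2\zeta^2)\,\E\|\bm F\|^2 .
\]
Substituting in~\eqref{eq:taylor} gives
\[
 \MI_Q\ge\frac{a^2\kappa_M^2}{2(\nu_Q+2\zeta^2)}-C_M\frac{a^3}{\zeta^3}\,.
\]
The weights in~\eqref{eq:chain} sum to $J$. The lemma follows from~\eqref{eq:budget} and the convexity of $y\mapsto1/y$.
\end{proof}

\paragraph{Step 6: From a Counter to Independent Noise}
The error of a general counter may depend on its input. We choose a random input for which the error is independent of the locations of the steps.

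\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\nu=\err(\cM)^2$, which we may assume is finite. Fix $M\ge3$ and take $n$ large. Put $L=\lceil\ln^4n\rceil$, and let $N=M^J$ be the largest power of $M$ with $N(L+\bar a)\le n/k^2$. Then $J=(1-o(1))\ln n/\ln M$.

Lay out $k$ windows in $[n]$, separated by gaps of $b$ steps. Each window consists of $N$ blocks of length $L+\bar a$. The windows fit because $n/k+(k-1)b\le n$. For an array $U\in\{0,\ldots,L+\bar a\}^{k\times N}$, let $x(U)$ be the stream in which block $i$ of window $j$ begins with $U_{ji}$ ones and every other entry is zero.

Draw the $U_{ji}$ independently and uniformly from $\{\bar a+1,\ldots,\bar a+L\}$, and let $\bm y\sim\cM(x(U))$. Independently of $(U,\bm y)$ and of each other, draw $\bm a$ and a uniform $\bm T\in[N]^k$. Form $U'$ from $U$ by subtracting $a_j$ from the entry $(j,T_j)$ for each $j$. Then $x(U')=x(U)^{\bm a}$, where $t_j$ is the position of the last one in block $T_j$ of window $j$. These positions satisfy the conditions of the proposition. We bound $\MI(\bm T;\bm y,U'\mid\bm a)$ from both sides.

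\emph{Upper bound.} Given $(\bm T,\bm a)$, the entropy of $U'$ is $kN\ln L$. Given only $\bm a$, each entry of $U'$ lies in $\{\bar a+1,\ldots,\bar a+L\}$ except with probability at most $\epsilon=\bar a/(NL)$. Otherwise it takes one of at most $\bar a\le L$ values. Its entropy is therefore at most $\ln L+\epsilon\ln(e/\epsilon)$. By subadditivity of entropy,
\[
 \MI(\bm T;U'\mid\bm a)\le kN\epsilon\ln(e/\epsilon)\le\frac{k\bar a}L\ln(en)=o(1).
\]
Mutual information is at most the average divergence to any fixed reference law. Given $(U',\bm a)$, we use the reference law $\cM(x(U'))$, and obtain
\[
 \MI(\bm T;\bm y\mid U',\bm a)\le\E\,\KL\big(\cM(x(U))\,\|\,\cM(x(U'))\big)\le K .
\]
Thus $\MI(\bm T;\bm y,U'\mid\bm a)\le K+o(1)$.

\emph{Lower bound.} Let $\bm W_j[i]$ be the output minus the prefix sum of $x(U)$, taken at the last step of block $i$ of window $j$. The vector $\bm W_j$ is independent of $(\bm T,\bm a)$, and $\E\|\bm W_j\|^2\le N\nu$. From the same output, subtract instead the prefix sum of $x(U')$ and the constant $\sum_{j'<j}a_{j'}$. The result is
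\[
 \bm Y_j[i]=\bm W_j[i]+a_j\,1\{i\ge T_j\},
\]
and it is a function of $(\bm y,U',\bm a)$. The $T_j$ are independent given $\bm a$, so Lemma~\ref{lem:step} yields
\[
 \MI(\bm T;\bm y,U'\mid\bm a)\ge\sum_{j=1}^k\MI(T_j;\bm Y_j\mid\bm a)\ge\frac{\E\|\bm a\|^2\,\kappa_M^2J^2}{2(\nu+2J\zeta^2)}-C_M\,kJ\,\frac{\bar a^3}{\zeta^3}\,.
\]
Choose $\zeta^2=k(\ln n)^{3/4}$. The last term is then $O((\ln n)^{-1/8})$, and $J\zeta^2=o(k\ln^2n)$. Comparing the two bounds and using $\E\|\bm a\|^2\ge k$, we find
\[
 \nu\ge(1-o(1))\,\frac{\E\|\bm a\|^2}{2K}\Big(\frac{\kappa_M}{\ln M}\Big)^2\ln^2n .
\]
This holds for every fixed $M$, and $\kappa_M/\ln M\to1/\pi$ as $M\to\infty$.
\end{proof}

\begin{remark}\label{rem:spacing}
If $r\ge2$, every $\rho$-pan-private counter has $\err^2\ge e^{-\rho}\lfloor n/w\rfloor/8$.
\end{remark}
\begin{proof}
This is a standard local-privacy argument, in the spirit of~\cite{amin}. Put independent fair bits at steps $w,2w,\ldots$ and zeros elsewhere. Reveal all outputs and the states at times $0,w,2w,\ldots$. The likelihood factors over cells as in Lemma~\ref{lem:cut}, so the bits remain independent under the posterior. The posterior of one bit depends only on the outputs in its cell and the two states that bound the cell. Let $p_0,p_1$ be the densities of these observations given the bit. Pan-privacy and convexity give $\KL(p_0\|p_1)\le\rho$. By the Bretagnolle--Huber inequality, the expected posterior variance of the bit is
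\[
 \frac12\int\frac{p_0p_1}{p_0+p_1}\ge\frac14\int\min\{p_0,p_1\}\ge\frac{e^{-\rho}}8\,.
\]
The mean squared error of the last output is at least the sum of these variances.
\end{proof}

\section{Algorithms for Pan-Private BLTs}
\label{sec:algo}

Algorithm~\ref{alg:masked} writes~\eqref{eq:masked} for vector inputs. The inverse parameters can be computed as in~\cite{inversion}. The initialization takes $O(d^2m)$ time. Each step takes $O(dm)$ time, as in the usual implementation, but draws $d+1$ Gaussian vectors instead of one.

\begin{algorithm}[ht]
\caption{Masked BLT Mechanism}\label{alg:masked}
\begin{algorithmic}[1]
\Require Admissible BLT parameters $\bm\alpha,\bm\lambda$, a noise level $\sigma$, and a stream $\bm g_1,\ldots,\bm g_n\in\R^m$.
\State Compute $\hat{\bm\alpha},\hat{\bm\lambda}$, set $\hl_0=1$, and compute $\beta_i,v_i$ from~\eqref{eq:beta} and~\eqref{eq:Pi}.
\State Set the registers $\bm s_0,\ldots,\bm s_d\in\R^m$ to zero.
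\For{$0\le i<j\le d$}
 \State Draw $\bm\eta\sim\cN\big(\bm0,\ \sigma^2\beta_i\beta_j(1-\hl_i\hl_j)^{-1}\bm I_m\big)$. Add it to $\bm s_i$, subtract it from $\bm s_j$, and erase it.
\EndFor
\For{$t=1,\ldots,n$}
 \For{$i=0,\ldots,d$}
  \State Draw $\bm\eta\sim\cN(\bm0,\sigma^2v_i\bm I_m)$, set $\bm s_i\gets\hl_i\bm s_i+\bm\eta$, and erase $\bm\eta$.
 \EndFor
 \State Set $\bm s_0\gets\bm s_0+\bm g_t$, erase $\bm g_t$, and output $\bm y_t=\bm s_0+\cdots+\bm s_d$.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Use in Training}
An optimizer needs only the noisy gradient $\bm y_t-\bm y_{t-1}$. This can be formed without storing $\bm s_0$, which leaves exactly $d$ buffers. Model weights and optimizer statistics computed from the noisy gradients are functions of the outputs, so Theorem~\ref{thm:masked} also covers a checkpoint that contains them. The randomness must be fresh. A stored seed that determines past or future noise would be part of the exposed state.

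\paragraph{Optimizing the Parameters}
The autocorrelations have the closed forms
\[
 \gamma_0=1+\sum_{i,j=1}^d\frac{\alpha_i\alpha_j}{1-\lambda_i\lambda_j},\qquad
 \gamma_t=\sum_{i=1}^d\alpha_if(\lambda_i)\lambda_i^{t-1}\quad(t\ge1).
\]
So the right side of~\eqref{eq:sens} is a smooth function of $(\bm\alpha,\bm\lambda)$, and so is the value $\sens^2=\gamma_0+\gamma_1$ for $k=r=1$. Either can replace the squared sensitivity in the differentiable loss of~\cite{inversion}. These are infinite-horizon quantities. If some $1-\lambda_i$ is much smaller than $1/n$, they can far exceed the squared sensitivity at horizon $n$, and such a BLT should be re-optimized.

\section{Discussion and Open Problems}
\label{sec:discussion}

The negative scales in the inversion theorem make the matrix $\bm\Pi$ a covariance matrix. This is what allows the buffers of an admissible BLT to be masked without changing its outputs. McMahan and Pillutla~\cite{inversion} asked which BLTs one should optimize over, and whether more general recurrences help. For counting under zCDP in the regime of Theorem~\ref{thm:opt}, their interlacing class~\eqref{eq:interlace} is optimal to leading order among all algorithms, even when the memory can be read.

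Several questions remain. Theorem~\ref{thm:opt} identifies only the leading term, and we have not evaluated the mechanism numerically. The second-order term for one intrusion is open. So is the sharp constant when $n/w$ has order $\ln^2n$ or more, or when $b$ is much smaller than $n/k$.

Our lower bounds use a bound on KL divergence, which $(\varepsilon,\delta)$-differential privacy does not provide. We do not know the exact cost of an intrusion under that definition or under pure privacy. Finally, any amplification by sampling that is proved for the outputs of a BLT carries over to the outputs of the masked implementation. It would be useful to know how much of that amplification survives an intrusion.

\appendix
\section{Notation Summary}
\label{sec:notation}

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
\toprule
\textbf{Symbol}&\textbf{Meaning}\\
\midrule
$n,\ m,\ d$&Number of steps, input dimension, and number of buffers\\
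$\cP,\ k,\ b$&Participation set, its maximum size, and its minimum spacing\\
$\cT,\ r,\ w$&Intrusion set, its maximum size, and its minimum spacing\\
$\bar r$&$\min\{k,r\}$\\
$\rho,\ \sigma$&zCDP parameter and noise level\\
$f,\ \hat f$&Generating functions of the BLT and of its inverse\\
$\hat{\bm\alpha},\ \hat{\bm\lambda}$&Scales and decays of the inverse, with $\hl_0=1$\\
$\gamma_j$&Autocorrelation of the BLT coefficients at lag $j$\\
$\beta_i$&Partial fraction coefficients of $\hat f(x)/(1-x)$\\
$\bm\Pi,\ v_i$&Covariance of the mask, and variance of the fresh noise in register $i$\\
$\Psi$&Spectral density $|\hat f(e^{\ii\omega})|^2$ of the added noise\\
$\bm\Gamma_\cT$&Gram matrix with mirror images, defined in~\eqref{eq:Gamma}\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
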